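# Active Sequential Change Detection for Dependent Multi-Channel Data: The Attainable Delays up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in the joint distribution of several dependent sources must be detected while only one fixed-size subset of sources, or *unit*, is sampled at a time. Each unit has a specified post-change distribution, but the set of affected units is unknown and their signal strengths may differ. We determine, up to an additive constant, all attainable vectors of worst-case delays, indexed by the strongest affected unit. They are attained by a non-randomized, recursive extension of Round Robin CUSUM. In particular, if $\gamma$ is the required mean time to false alarm, we obtain the exact coefficient of $\log\log\gamma$ in the optimal delay, as a formula in truncated ladder heights. The results hold for Lorden's criterion and for its modification that conditions only on the affected units.

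## I. Introduction

A detector that cannot observe all its sources must divide its time between confirming a signal it has found and looking for a stronger one. This paper determines the cost of that conflict.

With full sampling, not knowing the affected sources increases the delay only by a bounded amount [2]. Xu, Mei and Moustakides [3] proved the same when one source is sampled at a time and exactly one is affected, under a modification of Lorden's criterion [4]. Chaudhuri, Fellouris and Tajer [1] extended that policy to dependent sources. Their Round Robin CUSUM is first-order optimal, with a bounded remainder, when the post-change distributions of the units are specified and all affected units are equally informative. Otherwise they bound its relative efficiency by a ratio of information numbers. They ask for a finer description of the optimal delay.

For unequal information numbers, first-order optimality under Lorden's criterion is attained by the windowed rule of Veeravalli, Fellouris and Moustakides [5] and by the UCB rules of Huang, Gerogiannis, Bose and Veeravalli [6]. These theorems leave an error of $o(\log\gamma)$. Doss and Zhu [7] obtain a bounded remainder for Thompson sampling when the streams are homogeneous and one of them changes at time zero.

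We reduce the error to $O(1)$ for arbitrary information numbers and arbitrary affected sets. Let $I_k$ be the information number of unit $k$, and consider the worst delay over all changes in which $k$ is a strongest affected unit. Up to an additive constant, the optimal vectors of these delays have coordinates

$$
\frac{\log\gamma}{I_k}+s_k+\sum_{j:\,I_j>I_k}c_{jk}\log\frac{\log\gamma}{s_j}.
$$

The slacks $s_j\in[1,\log\gamma]$ are free, and the constants $c_{jk}$ are explicit. Taking $s_j=1$ gives a two-term expansion with bounded error. Its $\log\log\gamma$ coefficient is strictly larger than the bandit regret constant of Lai and Robbins [8] would suggest.

Several ingredients are borrowed. The cyclic visits come from [1], [3], and the false alarm argument is the one in [5]. Letting a truncated undershoot set the time until the next sample is the idea of DE-CuSum [9], used here on a logarithmic time scale. Averaging over the change point is standard for the Shiryaev–Roberts rule [10]. Lemma A.2 is modelled on the numéraire property of drawdown-constrained portfolios [11].

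Section II formulates the problem, Section III states the lower bound, and Section IV presents the policy. Sections V and VI treat two applications, and Section VII concludes. The longer proofs are in the appendices.

We write $x^\pm=\max\{\pm x,0\}$ and $x\wedge y=\min\{x,y\}$. Throughout, $A=\log\gamma\ge1$ and $\psi(x)=x+x^{4/5}$. The letter $C$ denotes finite constants that depend only on the model and may change from line to line.

## II. Problem Formulation

### A. Change-point model

The vectors $X_n=(X_n^1,\dots,X_n^K)$ are independent over time, with arbitrary dependence among their coordinates. They have a known law $\mathsf F$ for $n\le\nu$ and an unknown law $\mathsf G\in\mathcal G$ for $n>\nu$. The corresponding measure is $\mathbb P_\nu^{\mathsf G}$, and $\mathbb P_\infty$ means that no change occurs.

The units are the subsets of $m$ sources, labelled $1,\dots,d$. From now on superscripts refer to units. Thus unit $k$ generates $X_n^k$, with local laws $\mathsf F^k$ and $\mathsf G^k$. The set of affected units, $\mathcal A(\mathsf G)=\{k:\mathsf G^k\ne\mathsf F^k\}$, is non-empty.

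### B. Policies and criteria

A policy $(S,T)$ samples an $\mathcal F_{n-1}$-measurable unit $S_n$ at time $n$ and raises an alarm at a stopping time $T\ge1$. Here $\mathcal F_n$ is generated by independent initial randomization and the records $(S_i,X_i^{S_i})$, $i\le n$. The class $\Delta(\gamma)$ consists of the policies with $\mathbb E_\infty T\ge\gamma$.

Let $\mathcal H_n^{\mathsf G}$ be generated by the events $\{T\le i\}$, $i\le n$, and the same records, with a record replaced by a blank when $S_i\notin\mathcal A(\mathsf G)$. Lorden's delay and the modified delay of [1] are

$$
L^{\mathsf G}=\sup_{\nu\ge0}\operatorname*{ess\,sup}_{\{T>\nu\}}\mathbb E_\nu^{\mathsf G}[T-\nu\mid\mathcal F_\nu],\qquad
D^{\mathsf G}=\sup_{\nu\ge0}\operatorname*{ess\,sup}_{\{T>\nu\}}\mathbb E_\nu^{\mathsf G}[T-\nu\mid\mathcal H^{\mathsf G}_\nu].
$$

Since $D^{\mathsf G}\le L^{\mathsf G}$, we prove lower bounds for $D^{\mathsf G}$ and upper bounds for $L^{\mathsf G}$.

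### C. Distributional assumptions

**(A1)** An affected unit $k$ has a specified local law $\mathsf P^k\ne\mathsf F^k$, and the two laws are mutually absolutely continuous.

Set $\xi_n^k=\log\frac{d\mathsf P^k}{d\mathsf F^k}(X_n^k)$, $I_k=\mathsf E_{\mathsf P^k}\xi^k_1$ and $J_k=-\mathsf E_{\mathsf F^k}\xi^k_1$.

**(A2)** For every $k$, $J_k<\infty$ and $\mathsf E_{\mathsf P^k}(\xi^k_1)^2<\infty$.

Let $I(\mathsf G)=\max_{k\in\mathcal A(\mathsf G)}I_k$, and define

$$
\mathcal G_k=\{\mathsf G\in\mathcal G:\ k\in\mathcal A(\mathsf G),\ I_k=I(\mathsf G)\},
$$

$$
\mathcal B_k=\{j:\ I_j>I_k,\text{ and some }\mathsf H\in\mathcal G_j\text{ affects a unit with information number }I_k\}.
$$

Thus $\mathcal B_k$ lists the stronger units that may be hidden behind a signal of strength $I_k$. Only the lower bound needs the next condition.

**(A3)** If $\mathsf G\in\mathcal G_k$ and $j\in\mathcal B_k$, then some $\mathsf H\in\mathcal G$ has $\mathcal A(\mathsf H)=\mathcal A(\mathsf G)\cup\{j\}$.

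This holds when any non-empty set of units can be affected, and then $\mathcal B_k=\{j:I_j>I_k\}$. It also holds, with $\mathcal B_k=\emptyset$, when exactly one unit is affected or all $I_k$ are equal.

## III. Universal Lower Bound

Define the descending ladder epoch and height of unit $j$ by

$$
\zeta_j=\inf\Big\{n\ge1:\sum_{i\le n}\xi_i^j\le0\Big\},\qquad \chi_j=-\sum_{i\le\zeta_j}\xi_i^j .
$$

For $j\in\mathcal B_k$, let $h_{jk}>0$ solve

$$
\mathsf E_{\mathsf F^j}\big[1-e^{-(\chi_j\wedge h_{jk})}\big]=\frac{I_k}{I_j}\,\mathsf E_{\mathsf F^j}\big[1-e^{-\chi_j}\big].\tag{1}
$$

The solution exists and is unique, because the left side is continuous in $h_{jk}$ and strictly increasing until it reaches its supremum. For $s\in[1,A]^d$, put

$$
c_{jk}=\frac{\mathsf E_{\mathsf F^j}\,\zeta_j}{\mathsf E_{\mathsf F^j}[\chi_j\wedge h_{jk}]},\qquad
\Lambda_k(s)=\sum_{j\in\mathcal B_k}c_{jk}\log\frac A{s_j}.\tag{2}
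$$

**Theorem III.1 (Universal lower bound).** *Assume (A1)–(A3). For every $\gamma\ge e$ and every policy in $\Delta(\gamma)$ there is $s\in[1,A]^d$ such that, whenever $\mathcal G_k\neq\emptyset$,*

$$
\min_{\mathsf G\in\mathcal G_k}D^{\mathsf G}\ge\frac A{I_k}+\Lambda_k(s)-C,\qquad
\max_{\mathsf G\in\mathcal G_k}D^{\mathsf G}\ge\frac A{I_k}+\Lambda_k(s)+s_k-C.\tag{3}
$$

*Proof.* See Appendix B. ∎

**Remark III.1.** Let $\bar F(x)=\mathsf F^j(\chi_j>x)$. Wald's identity and (1) give

$$
\frac1{c_{jk}J_j}=\frac{\int_0^{h_{jk}}\bar F(x)\,dx}{\int_0^\infty\bar F(x)\,dx}
<\frac{\int_0^{h_{jk}}e^{-x}\bar F(x)\,dx}{\int_0^\infty e^{-x}\bar F(x)\,dx}=\frac{I_k}{I_j}.
$$

So $c_{jk}$ exceeds the Lai–Robbins value $1/J_j$ by a factor greater than $I_j/I_k$.

## IV. Round Robin CUSUM with Probing

### A. Description of the policy

The parameters are $b>0$ and $a\in[1,A]^d$. The detection statistic $Y$ starts at $0$ and is carried over between visits. The units are visited cyclically.

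A visit to unit $k$ starts with $\ell=p=\delta=0$, and with $W_j=0$ and $\tau_j=a_j$ for $j\in\mathcal B_k$. Each time step proceeds as follows.

1. If $\ell\ge\psi(\tau_j)$ for some $j\in\mathcal B_k$, take a *probe* from the smallest such $j$. With $x=W_j+\xi^j_n$, set
$$W_j\leftarrow x^+,\qquad \tau_j\leftarrow\tau_j\exp(x^-\wedge h_{jk}),\qquad p\leftarrow p+1.$$
2. Otherwise take a *main sample* from $k$, and set
$$Y\leftarrow(Y+\xi^k_n)^+,\qquad \delta\leftarrow(\delta+I_k-\xi^k_n)^+,\qquad \ell\leftarrow\ell+1.$$
3. If $Y\ge A$, raise the alarm. If not, and $\max\{\delta,p\}>b+\ell^{3/4}$, start a visit to the next unit.

The idea is as follows. After $\ell$ main samples, $Y$ holds about $I_k\ell$ of evidence. If a stronger unit $j$ is also affected, this head start pays for $I_k\ell/(I_j-I_k)$ further samples from $k$. Equation (1) makes the expected wait for the discovery of $j$ use exactly this allowance.

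### B. Performance analysis

**Theorem IV.1 (False alarm control).** *Under (A1), the policy belongs to $\Delta(\gamma)$.*

*Proof.* See Appendix C. ∎

**Theorem IV.2 (Upper bound on the delay).** *Assume (A1)–(A2). There are constants $b$ and $C_1\ge1$, depending only on the model, such that for all $\gamma\ge e$, $a\in[1,A]^d$, $k$ and $\mathsf G\in\mathcal G_k$,*

$$
L^{\mathsf G}\le\frac A{I_k}+\Lambda_k(a)+C_1a_k .
$$

*If all units affected under $\mathsf G$ are equally informative, $C_1a_k$ may be replaced by $C_1$.*

*Proof.* See Appendix D. ∎

### C. Optimality

**Theorem IV.3 (Attainable delays).** *Assume (A1)–(A3), let $\gamma\ge e$, and put*

$$
\Theta_k(s)=\frac A{I_k}+s_k+\Lambda_k(s).
$$

*The following hold simultaneously for all $k$ with $\mathcal G_k\ne\emptyset$.*

1. *Every policy in $\Delta(\gamma)$ satisfies $\max_{\mathsf G\in\mathcal G_k}D^{\mathsf G}\ge\Theta_k(s)-C$ for some $s\in[1,A]^d$.*
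2. *For every $s\in[1,A]^d$, some policy in $\Delta(\gamma)$ satisfies $\max_{\mathsf G\in\mathcal G_k}L^{\mathsf G}\le\Theta_k(s)+C$.*

*Proof.* The first part is in Theorem III.1. For the second, use Theorems IV.1 and IV.2 with $a_j=\max\{1,s_j/C_1\}$. ∎

**Corollary IV.1.** *Assume (A1)–(A3) and let $c_k=\sum_{j\in\mathcal B_k}c_{jk}$. The policy with $a=(1,\dots,1)$ satisfies*

$$
L^{\mathsf G}=\frac{\log\gamma}{I_k}+c_k\log\log\gamma+O(1)\qquad\text{for all }k\text{ and }\mathsf G\in\mathcal G_k,\tag{4}
$$

*and $D^{\mathsf G}$ has the same expansion. For any family of policies in $\Delta(\gamma)$, write $e(\mathsf G)=D^{\mathsf G}-A/I(\mathsf G)$. Then, as $\gamma\to\infty$:*

1. *If $e(\mathsf G)\le A^{o(1)}$ for all $\mathsf G$, then $e(\mathsf G)\ge(c_k-o(1))\log A$ on each $\mathcal G_k$.*
2. *If $e(\mathsf G)\le c_k\log A+O(1)$ on each $\mathcal G_k$, then $e(\mathsf G)=c_k\log A+O(1)$ on each $\mathcal G_k$.*
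3. *If $e(\mathsf G)=o(A)$ for all $\mathsf G$, then $e(\mathsf G)\to\infty$ on each $\mathcal G_k$ with $\mathcal B_k\ne\emptyset$.*

*Proof.* Since $\Lambda_j\ge0$, the second inequality in (3) gives $s_j\le\max_{\mathcal G_j}e+C$. Inserting this in the first inequality proves parts 1 and 3.

For part 2, use induction in decreasing order of $I_k$. If $s_j=O(1)$ for $j\in\mathcal B_k$, then $\Lambda_k(s)=c_k\log A+O(1)$. Now (3) gives both $s_k=O(1)$ and the required lower bound. Part 2 and Theorem IV.2 give (4). ∎

## V. Change in the Marginal Distributions

Let $m=1$ and allow any non-empty set of sources to be affected. Then (A3) holds, whatever the dependence among the sources.

**Example V.1.** Let $\mathsf F^j$ be exponential with rate $1$ and $\mathsf P^j$ exponential with rate $\lambda_j>1$. Then $I_j=\log\lambda_j-1+1/\lambda_j$ and $J_j=\lambda_j-1-\log\lambda_j$. Under $\mathsf F^j$, the height $\chi_j$ is exponential with mean $\lambda_j-1$. Equations (1) and (2) give

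$$
c_{jk}=\frac1{J_j\,\big[1-(1-I_k/I_j)^{1/\lambda_j}\big]}.
$$

For two sources with $\lambda_1=4$ and $\lambda_2=2$, we get $c_{12}\approx7.17$, whereas $1/J_1\approx0.62$. Suppose an excess delay of $s+O(1)$, with $1\le s\le A$, is allowed whenever source 1 is affected. The smallest excess when only source 2 is affected is then $c_{12}\log(A/s)+O(1)$.

## VI. Change in Correlation

Let $m=2$ and $\mathsf F=N_K(0,\mathrm{Id})$. Suppose the marginals do not change and an affected pair $k$ acquires a specified correlation $\varrho_k$, with $0<|\varrho_k|<1$. Then (A1)–(A2) hold with $I_k=-\frac12\log(1-\varrho_k^2)$.

If all $|\varrho_k|$ are equal, then $c_k=0$, and the policy is optimal within a constant under Lorden's original criterion. For unequal correlations, suppose that for each source the sum of $|\varrho_k|$ over the pairs containing it is below $1$. Every pattern of affected pairs then gives a positive definite matrix. If all patterns are allowed, (A3) holds and Theorem IV.3 applies.

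## VII. Concluding Remarks

The attainable delays are determined up to a constant, and to this accuracy the two delay criteria agree. The theorems require one post-change law per unit, as does the optimality statement in [1]. They do not cover several laws per unit, where the first-order theory of [5] applies. We have not tracked the dependence of the constants on $d$.

## Appendix A. Random Walk Lemmas

Only one unit is sampled at each time, and it is chosen predictably. The post-change observations may therefore be read from independent i.i.d. sequences, one for each unit. We regard these sequences as infinite even if only part of them is read.

Fix $j\in\mathcal B_k$ and drop the indices from $\mathsf F,\mathsf P,\xi,\zeta,\chi,h,c$. Put

$$
\kappa=\frac{I_j}{I_j-I_k},\qquad q=\mathsf E_{\mathsf F}[1-e^{-\chi}],\qquad \omega(u)=\kappa\,(e^{-h}-e^{-u})^+ .
$$

Equation (1) is equivalent to $\mathsf E_{\mathsf F}\,\omega(\chi)=q$. The *clock* driven by a sequence $(\eta_n)$ is defined by $W_0=0$, $\tau_0=1$ and

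$$
W_n=(W_{n-1}+\eta_n)^+,\qquad \tau_n=\tau_{n-1}\exp\{(W_{n-1}+\eta_n)^-\wedge h\}.
$$

When driven by $(\xi_n)$, it splits into independent ladder excursions. Each completed excursion multiplies $\tau$ by $e^{\chi\wedge h}$. Let $N(x)=\inf\{n:\log\tau_n\ge x\}$.

For $x\le0$, set $\beta(x)=e^x+\omega(-x)$. For $x>0$, let $\beta(x)$ be the $\mathsf F$-expectation of $\beta$ at the first non-positive position of the walk $x+\sum_{i\le n}\xi_i$.

**Lemma A.1.** *For the clock driven by $(\xi_n)$:*

1. *$\mathsf E_{\mathsf F}N(x)\ge cx$, and for some $\theta>0$, $\mathsf E_{\mathsf F}e^{\theta N(x)}\le e^{C(1+x)}$ for all $x\ge0$.*
2. *$\mathsf E_{\mathsf P}\,\tau_\infty\le\kappa e^{-h}$.*
3. *For $x\ge0$, $\mathsf E_{\mathsf F}\beta(x+\xi_1)=\beta(x)$ and $e^{-h}\le\beta(x)\le e^x$.*

*Proof.* (1) The first claim is Wald's identity over excursions. The epoch $\zeta$ has an exponential tail, since $\mathsf F(\zeta>n)\le(\mathsf E_{\mathsf F}e^{\xi_1/2})^n$. The number of excursions needed for $\log\tau$ to reach $1$ also has an exponential tail, and hence so does $N(1)$. Finally, $N(x)$ is at most a sum of $\lceil x\rceil$ independent copies of $N(1)$.

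(2) Let $z_i$ be the $\mathsf P$-expected product of the multipliers of the first $i$ excursions, counting only completed ones. A change of measure gives $\mathsf P(\zeta=\infty)=q$ and

$$
z_0=1,\qquad z_{i+1}=q+z_i\,\mathsf E_{\mathsf F}e^{-(\chi-h)^+}.
$$

The number $z=\kappa e^{-h}$ satisfies $z\,\mathsf E_{\mathsf F}[1-e^{-(\chi-h)^+}]=\mathsf E_{\mathsf F}\omega(\chi)=q$. So $z$ is a fixed point of the recursion, and $z\ge1$. Hence $z_i\le z$ for all $i$.

(3) The identity is the Markov property for $x>0$. At $x=0$ it reads $\mathsf E_{\mathsf F}[e^{-\chi}+\omega(\chi)]=1=\beta(0)$. The lower bound holds because $\beta\ge e^{-h}$ on $(-\infty,0]$.

For the upper bound, let $x>0$ and let $\chi_1,\chi_2,\dots$ be the successive ladder heights. Let $R$ be the first index at which their sum reaches $x$, and let $u\le\chi_R$ be the excess. Since $\omega$ is non-negative and nondecreasing, Wald's identity gives $\mathsf E\,\omega(u)\le q\,\mathsf ER$. Telescoping gives

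$$
e^x-\mathsf Ee^{-u}=\mathsf E\sum_{i\le R}e^{x-\chi_1-\dots-\chi_{i-1}}(1-e^{-\chi_i})\ge q\,\mathsf ER .
$$

Therefore $\beta(x)=\mathsf Ee^{-u}+\mathsf E\,\omega(u)\le e^x$. ∎

**Lemma A.2.** *Suppose fresh $\mathsf F$-observations are drawn at predictable times. Let $\eta_n$ be the log-likelihood ratio at those times and $0$ otherwise, and let $\tau_n$ be the clock it drives. Let $\eta_n$, $t_n$ and $V_n$ be adapted to a subfiltration $(\mathcal H_n)$. Assume that $t_n$ is nondecreasing, that $t_n=t_{n-1}$ when $\eta_n\ne0$, and that*

$$
\mathsf E[e^{\eta_n}V_n\mid\mathcal H_{n-1}]=V_{n-1},\qquad 0\le t_n\le V_n\le\kappa t_n+\Xi
$$

*for some random variable $\Xi\ge0$. Then $\mathsf E[t_n/\tau_n]\le C(\mathsf EV_0+\mathsf E\Xi)$ for all $n$.*

*Proof.* Put $x_n=W_{n-1}+\eta_n$ and

$$
\Phi_n=\frac{e^{W_n}(V_n-t_n)+\beta(W_n)t_n}{\tau_n},\qquad
\Phi_n'=\frac{e^{x_n}(V_n-t_{n-1})+\beta(x_n)t_{n-1}}{\tau_{n-1}}.
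$$

Given the full past, $e^{\eta_n}$ has mean $1$ and $\beta(x_n)$ has mean $\beta(W_{n-1})$. Hence $\mathsf E[\Phi_n'\mid\mathcal H_{n-1}]=\Phi_{n-1}$.

If $x_n\ge0$, then

$$
\Phi_n-\Phi_n'=\frac{(\beta(x_n)-e^{x_n})(t_n-t_{n-1})}{\tau_{n-1}}\le0 .
$$

If $x_n<0$, then $t_n=t_{n-1}$ and

$$
\Phi_n-\Phi_n'=\frac{(e^{-h}-e^{x_n})^+(V_n-\kappa t_n)}{\tau_{n-1}}\le\frac{\Xi\,\mathbf 1\{x_n<-h\}}{\tau_{n-1}}.
$$

Each event $\{x_n<-h\}$ multiplies $\tau$ by $e^h$, so these bounds sum to at most $\Xi/(1-e^{-h})$. The result follows from $\Phi_0=V_0$ and $\Phi_n\ge e^{-h}t_n/\tau_n$. ∎

**Lemma A.3.** *Drive the clock by an i.i.d. $\mathsf F$-sequence. Let $N\ge0$ be any random integer with $\Pr(\log\tau_N<x)\le Ce^{x-\lambda}$ for all $x\ge1$. Then $\mathsf EN\ge c\lambda-C$.*

*Proof.* We may assume $\lambda\ge1$. For integers $x\ge1$, the increment $n_x=N(x)-N(x-1)$ is stochastically dominated by $N(1)$, so $\mathsf En_x^2\le C$. Moreover,

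$$
N\ge\sum_{x\le\lambda}n_x\mathbf 1\{\log\tau_N\ge x\}.
$$

By Lemma A.1(1) and the Cauchy–Schwarz inequality, $\mathsf EN\ge c\lfloor\lambda\rfloor-C\sum_{x\le\lambda}e^{(x-\lambda)/2}$. ∎

## Appendix B. Proof of the Universal Lower Bound

Truncating $T$ at a deterministic time does not increase any delay. We may therefore assume that $T$ is bounded and $\Gamma:=\mathbb E_\infty T\ge\gamma/2$.

Define the slacks recursively, in decreasing order of $I_k$. Let $s_k$ be the point of $[1,A]$ nearest to

$$
\max_{\mathsf G\in\mathcal G_k}D^{\mathsf G}-\frac A{I_k}-\Lambda_k(s),
$$

and let $s_k=1$ if $\mathcal G_k=\emptyset$. This is well defined because $\Lambda_k$ involves only stronger units. In particular,

$$
s_j<A\quad\Longrightarrow\quad D^{\mathsf H}\le A/I_j+\Lambda_j(s)+s_j\ \text{ for all }\mathsf H\in\mathcal G_j.\tag{5}
$$

Randomize the change point by the probability measure

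$$
\mu^{\mathsf G}(\nu=n,\ \cdot\,)=\Gamma^{-1}\,\mathbb P_n^{\mathsf G}(\,\cdot\,\cap\{T>n\}).
$$

The law of the history up to $\nu$ does not depend on $\mathsf G$, and we denote it by $\mu$. A *$\mathsf G$-scenario of cost $y$* is a measure $Q=\mu^{\mathsf G}(\cdot\mid\Omega_\nu)$, where $\Omega_n\in\mathcal H_n^{\mathsf G}$ and $\mu(\Omega_\nu)=e^{-y}$. Every such scenario satisfies $\mathbb E_Q[T-\nu]\le D^{\mathsf G}$. Let

$$
\rho_n^{\mathsf G}=\sum_{i=n+1}^T\big(I(\mathsf G)-I_{S_i}\big)\mathbf 1\{S_i\in\mathcal A(\mathsf G)\}
$$

be the information lost on weaker affected units after time $n$.

**Proposition B.1.** *For $\mathsf G\in\mathcal G_k$ and every $\mathsf G$-scenario $Q$ of cost $y$,*

$$
I_k\,\mathbb E_Q[T-\nu]\ge A+I_k\Lambda_k(s)+\mathbb E_Q\rho^{\mathsf G}_\nu-y-C\log(2+y).\tag{6}
$$

Taking $Q=\mu^{\mathsf G}$ gives the first inequality in (3). The second then follows from the definition of $s_k$.

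*Proof.* We use induction in decreasing order of $I_k$. When $\mathcal B_k=\emptyset$, Steps 3–5 are not needed. Write

$$
Z_{l,n}=\sum_{i=l+1}^n\xi_i^{S_i}\mathbf 1\{S_i\in\mathcal A(\mathsf G)\},\qquad Z_n=Z_{\nu,n},\qquad M_n=\max_{\nu\le i\le n\wedge T}Z_i .
$$

*Step 1: early samples from unaffected units.* Let $r_n$ count the samples from affected units in $(\nu,n]$. Let $v(r)$ count the times $n\in(\nu,T]$ at which an unaffected unit is sampled and $r_n\le r$. Let $r_0\ge0$ be the largest integer with $\mathbb E_Qv(r_0)\ge r_0$. By monotonicity, $\mathbb E_Qv(r)\le r+r_0+1$ for all $r$.

Choose $\alpha>0$ with $\mathsf E_{\mathsf P^u}e^{-\xi^u_1/2}\le e^{-\alpha/2}$ for all units $u$, and put

$$
\Xi_1=\sup_{n\ge\nu}(\alpha r_n-Z_n),\qquad \Xi_2=\sum_{r\ge0}\frac{v(r)}{(1+r)^3}.
$$

The process $e^{(\alpha r_n-Z_n)/2}$ is a supermartingale, so Ville's inequality gives $\mathbb E_Q\Xi_1\le2$. Also $\mathbb E_Q\Xi_2\le C(1+r_0)$.

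For $\nu\le n\le T$ we have $n-\nu\le r_n+v(r_n)$ and $\alpha r_n\le M_n+\Xi_1$. Hence

$$
\log(1+n-\nu)\le C\big(1+\sqrt{M_n}+\Xi_1+\Xi_2\big).\tag{7}
$$

Grouping the times $n$ by the value of $r_n$ also gives

$$
1\le\sum_{n=\nu}^{T-1}e^{-Z_n}\le e^{\Xi_1}\sum_{r\ge0}e^{-\alpha r}(1+v(r))\le Ce^{\Xi_1}(1+\Xi_2).\tag{8}
$$

*Step 2: evidence at the alarm.* For $l<T$, put $B_l=\log\sum_{n=l}^{T-1}e^{Z_{n,T}}$. This decreases in $l$. A change of measure therefore gives

$$
\mu^{\mathsf G}(B_\nu\le x)=\Gamma^{-1}\,\mathbb E_\infty\sum_{l<T}e^{Z_{l,T}}\mathbf 1\{B_l\le x\}\le e^x/\Gamma .
$$

So $Q(B_\nu\le x)\le2e^{y+x-A}$, and $\mathbb E_Q(A-B_\nu)^+\le y+C$. The difference $B_\nu-Z_T$ is the logarithm of the sum in (8). By Jensen's inequality,

$$
\mathbb E_Q(A-Z_T)^+\le y+\log(1+r_0)+C.\tag{9}
$$

*Step 3: use of the induction hypothesis.* Fix $j\in\mathcal B_k$ with $s_j<A$, and take $\mathsf H\in\mathcal G_j$ from (A3). On $\{T>n\}$, set

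$$
w_n=\mathbb E_n^{\mathsf H}\big[\rho_n^{\mathsf H}\mid\mathcal H_n^{\mathsf H}\big].
$$

If $\mu(w_\nu\ge x)=e^{-y'}>0$, conditioning on this event defines an $\mathsf H$-scenario of cost $y'$. Inequality (6) for $\mathsf H$, together with (5), gives

$$
x\le y'+C\log(2+y')+I_js_j .
$$

Thus $\mu(w_\nu\ge x)\le e^{I_js_j}(2+x)^Ce^{-x}$ for all $x\geq0$. Put $\vartheta_n=e^{w_n-\sqrt{w_n}}\,\mathbf 1\{T>n\}$. Summing over unit intervals gives $\mathbb E_\mu\vartheta_\nu\le Ce^{I_js_j}$.

For each $i\ge0$, another change of measure gives

$$
\mathbb E_Q\big[e^{-Z_{\nu+i}}\vartheta_{\nu+i}\big]\le e^y\,\Gamma^{-1}\sum_{n\ge0}\mathbb E_\infty\vartheta_{n+i}\le Ce^{y+I_js_j}.
$$

Consequently

$$
\Xi_3=\log\Big(1+\sum_{i\ge0}(1+i)^{-2}e^{-Z_{\nu+i}}\vartheta_{\nu+i}\Big)
$$

has $Q$-mean at most $C(y+s_j)$. For $\nu\le n<T$,

$$
w_n-\sqrt{w_n}\le Z_n+2\log(1+n-\nu)+\Xi_3 .
$$

Let $\Xi=1+\Xi_1+\Xi_2+\Xi_3$. By (7), the last display first gives $w_n\le C(M_n+\Xi)$. Using this to bound $\sqrt{w_n}$, we obtain

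$$
w_n\le M_n+C\sqrt{M_n}+C\Xi,\qquad \mathbb E_Q\Xi\le C(s_j+y+r_0).\tag{10}
$$

*Step 4: a constraint on the growth of $M$.* Let $Q'=\mu^{\mathsf H}(\cdot\mid\Omega_\nu)$, and work conditionally on $\nu$. Note that $\Omega_\nu\in\mathcal H^{\mathsf H}_\nu$ and that $M$ is adapted to $\mathcal H^{\mathsf H}$. On the observed data, the density of $\mathbb P_\nu^{\mathsf H}$ with respect to $\mathbb P_n^{\mathsf H}$ is $\mathcal H_n^{\mathsf H}$-measurable for $n\ge\nu$. So $Q'$ and $\mathbb P_n^{\mathsf H}$ give the same conditional expectations given $\mathcal H_n^{\mathsf H}$.

Under $\mathsf H$, a sample from $u\in\mathcal A(\mathsf G)$ changes $Z$ by an increment with bounded variance and mean

$$
I_u\le(\kappa-1)(I_j-I_u).
$$

It also adds $I_j-I_u\ge I_j-I_k>0$ to $\rho^{\mathsf H}$. Other samples leave $Z$ unchanged. Separating the drift and applying Doob's $L^2$ inequality, we get for $\nu\le n<T$

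$$
\mathbb E_{Q'}[M_T\mid\mathcal H_n^{\mathsf H}]\le M_n+(\kappa-1)w_n+C\sqrt{w_n}\le\kappa M_n+C\sqrt{M_n}+C\Xi .
$$

The function $\psi$ is concave and subadditive, and

$$
\psi(\kappa x)=\kappa\psi(x)-(\kappa-\kappa^{4/5})\,x^{4/5}.\tag{11}
$$

The last term absorbs the square root. Set $t_n=\psi(M_n)$ and $V_n=\mathbb E_{Q'}[\psi(M_T)\mid\mathcal H_n^{\mathsf H}]$. Jensen's inequality gives

$$
t_n\le V_n\le\kappa t_n+C\Xi\qquad(n\ge\nu),\tag{12}
$$

where the case $n\ge T$ is trivial.

*Step 5: samples from unit $j$.* Let $\sigma=T\wedge\inf\{n:r_n=r_0+1\}$, and let $N_j$ count the samples from $j$ in $(\sigma,T]$. Put $\eta_n=\xi_n^j\mathbf 1\{S_n=j,\ n\le T\}$.

The local laws of $\mathsf G$ and $\mathsf H$ differ only at unit $j$, so $\mathbb E_Q[e^{\eta_n}V_n\mid\mathcal H_{n-1}^{\mathsf H}]=V_{n-1}$. Sampling $j$ does not change $t_n$, and $\mathbb E_QM_\sigma\le C(1+r_0)$. Apply Lemma A.2 from time $\sigma$, using (10) and (12). If $\tau$ is the clock value produced by these $N_j$ samples, then

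$$
\mathbb E_Q[M_T/\tau]\le C(s_j+y+r_0).
$$

Let $\lambda=\log\big(A/(s_j+y+r_0)\big)$. By (9) and Markov's inequality, for $x\ge1$,

$$
Q(\log\tau<x)\le Q(M_T<A/2)+Q\big(M_T/\tau\ge Ae^{-x}/2\big)\le Ce^{x-\lambda}.
$$

Lemma A.3 yields

$$
\mathbb E_QN_j\ge c_{jk}\log(A/s_j)-C\log(2+y+r_0).\tag{13}
$$

This also holds trivially when $s_j=A$.

*Step 6: summation.* Let $N^0$ count all samples from unaffected units in $(\nu,T]$. The counts $v(r_0)$ and $N_j$ refer to disjoint sets of times, so $N^0\ge v(r_0)+\sum_{j\in\mathcal B_k}N_j$. Wald's identity, (9) and (13) give

$$
\begin{aligned}
I_k\,\mathbb E_Q[T-\nu]&=\mathbb E_QZ_T+\mathbb E_Q\rho_\nu^{\mathsf G}+I_k\,\mathbb E_QN^0\\
&\ge A-y+\mathbb E_Q\rho_\nu^{\mathsf G}+I_k\Lambda_k(s)+I_kr_0-C\log(2+y+r_0).
\end{aligned}
$$

Since $I_kr_0-C\log(1+r_0)$ is bounded below, (6) follows. ∎

## Appendix C. Proof of False Alarm Control

Let $\eta_n=\xi_n^{S_n}$ at a main sample and $\eta_n=0$ at a probe. Define $R_0=0$ and $R_n=(1+R_{n-1})e^{\eta_n}$. Under $\mathbb P_\infty$, the process $R_n-n$ is a martingale. By induction, $e^{Y_n}\le\max\{1,R_n\}$.

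If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge\mathbb E_\infty R_T\ge e^A=\gamma$. ∎

## Appendix D. Proof of the Upper Bound on the Delay

Fix $\mathsf G\in\mathcal G_k$, write $I=I_k$, and condition on $\mathcal F_\nu$ on the event $\{T>\nu\}$.

### A. Reduction to losses

**Lemma D.1.** *There is a nondecreasing function $f$ with $x^+\le f(x)\le x^++C$ such that*

$$
\mathsf E_{\mathsf P^u}f(x-\xi^u_1)\le f(x)-I_u\qquad\text{for all }x>0\text{ and all units }u.
$$

*Proof.* For $x\ge0$, put

$$
\pi(x)=\sum_u\frac2{I_u}\,\mathsf E_{\mathsf P^u}(\xi^u_1-x-x_0)^+,
$$

with $x_0>0$ so large that $\pi(0)\le1$. This function is nonincreasing, and it is integrable by (A2).

Define $\tilde f(x)=2x_0+x+\int_0^x\pi$ for $x\ge0$ and $\tilde f(x)=2x_0+2x$ for $x<0$. Then $\tilde f$ is concave. Let $f=\tilde f^+$, so that $f(x)=\tilde f(x)+2(-x-x_0)^+$. For $x>0$, concavity gives

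$$
\mathsf E_{\mathsf P^u}f(x-\xi^u_1)\le f(x)-(1+\pi(x))I_u+I_u\pi(x)=f(x)-I_u .\qquad\blacksquare
$$

Assign a *loss* to each sample in $(\nu,T]$:

- $I-I_u$ for a main sample from an affected unit $u$;
- $I$ for a probe;
- a sufficiently large constant for a main sample from an unaffected unit.

At each step, the conditional mean increment of $f(A-Y)$ is at most the loss minus $I$. In the first case this is Lemma D.1. In the third it follows from $f(x-\xi)\le f(x)+|\xi|+C$ and (A2). Summing,

$$
I\,\mathbb E[T-\nu]\le A-Y_\nu+C+\mathbb E[\text{total loss}].\tag{14}
$$

### B. The loss of one visit

The sampling rule does not depend on $Y$, so we let it run past the alarm, with no further loss. Consider a visit to unit $u$ that is in progress at a stopping time at or after $\nu$. Let $\ell$ be its current main count and $\ell'\le\infty$ its final one.

The visit contains at most $b+1+(\ell')^{3/4}$ probes, so it is endless exactly when $\ell'=\infty$. Since $\delta\le b+\ell^{3/4}$,

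$$
Y\ge y_u(\ell):=I_u\ell-b-\ell^{3/4}.\tag{15}
$$

**Lemma D.2.** *For $b$ large enough, the following hold.*

1. *A new visit to an affected unit $u$ with $I_u=I$ is endless with probability at least $1/2$.*
2. *From any state, the expected remaining loss of the visit is at most*
$$
y_u(\ell)+I\Lambda_k(a)\Pr(\ell'=\infty)+Ca_k .\tag{16}
$$
*The factor $a_k$ is needed only if $u$ is affected and $I_u<I$.*

*Proof.* We use repeatedly that any fixed multiple of $1+\ell^{3/4}$ is at most $y_u(\ell)+C$.

*Case 1: $u$ is unaffected.* For the visit to survive $i$ further main samples, their log-likelihood ratios must sum to at least $I_ui-b-\ell^{3/4}-i^{3/4}$. Since $\mathsf E_{\mathsf F^u}e^{\xi^u_1}=1$, this has probability at most

$$
\exp\big(b+\ell^{3/4}+i^{3/4}-I_ui\big).
$$

Hence $\mathbb E[\ell'-\ell]\le C(1+\ell^{3/4})$. Including the probes, the expected loss is at most $C(1+\ell^{3/4})$.

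*Case 2: $u$ is affected and $I_u<I$.* Then $k\in\mathcal B_u$. Let $\kappa=I/(I-I_u)$, and let $\tau^*$ be the limit of $\tau_k$ if unit $k$ were probed forever. Main samples are taken only while the main count is below $\psi(\tau_k)$, so $\ell'\le1+\psi(\tau^*)$.

Put $x=\psi^{-1}(\ell)\ge(\ell-1)/2$. If $k$ has been probed in this visit, then $\tau_k\le x$ just before its latest probe. The excursion containing that probe multiplies $\tau_k$ by at most $e^{h_{ku}}$, and all later excursions use post-change data. Lemma A.1(2) therefore gives $\mathbb E\tau^*\le\kappa x$. If $k$ has not been probed, it gives $\mathbb E\tau^*\le\kappa a_k$.

In both cases, Jensen's inequality and (11) give

$$
\mathbb E\ell'\le\kappa\ell-(\kappa-\kappa^{4/5})x^{4/5}+Ca_k .
$$

The expected loss is at most

$$
(I-I_u)(\mathbb E\ell'-\ell)+I\big(b+1+(\mathbb E\ell')^{3/4}\big).
$$

Now $(I-I_u)(\kappa-1)=I_u$, and the negative term of order $\ell^{4/5}$ absorbs all terms of order $\ell^{3/4}$. This proves (16).

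*Case 3: $u$ is affected and $I_u=I$.* Then $\mathcal B_u=\mathcal B_k$, all its members are unaffected, and only probes cause loss. Before the next main sample there are at most $b+1+\ell^{3/4}$ probes. If that main sample is taken, then $p\le b+\ell^{3/4}$ and every $W_j$ is zero, because a unit with $W_j>0$ is still due for a probe.

Suppose the visit ends with $\ell'=i\ge16(\ell+1)$. Then one of two events occurs.

- The sum of $I-\xi^u$ over some block of new main samples ending at the $i$th exceeds $i^{3/4}/2$. By (A2) and $\mathsf E_{\mathsf P^u}e^{-\xi^u_1}=1$, we have $\mathsf E_{\mathsf P^u}e^{\theta(I-\xi^u_1)}\le e^{C\theta^2}$ for $0\le\theta\le1/2$. Taking $\theta=i^{-1/2}/2$ bounds the probability by $Ci\,e^{-i^{1/4}/4}$.
- More than $i^{3/4}/2$ probes follow the next main sample. Unit $j$ is probed only while $1\le\tau_j\le i$, so it contributes at most a copy of $N(1+\log i)$. By Lemma A.1(1), the probability is at most $Ci^Ce^{-i^{3/4}/C}$.

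Thus, with a constant independent of $b$, $a$ and the state,

$$
\Pr(\ell'=i)\le Ce^{-i^{1/4}/5}\qquad\text{for }i\ge16(\ell+1).\tag{17}
$$

For a new visit, choose $i_0$ so that (17) gives $\Pr(i_0\le\ell'<\infty)\le1/4$. Over the first $i_0$ main samples, $\delta$ and $p$ are bounded by finite random variables whose laws do not depend on $a$ or $b$. So $\Pr(\ell'<i_0)\le1/4$ for large $b$. This proves part 1 and fixes $b$.

It remains to count the probes. Let $\ell''$ be the main count at the alarm or at the end of the visit, whichever comes first. By (15), $\ell''\le CA$.

Consider the excursions of unit $j$ that start after the next main sample and before that time. Complete the last one from the unit's i.i.d. sequence if it is interrupted. Their truncated heights sum to at most $h_{jk}+\log^+(\ell''/a_j)$. By Wald's identity, their expected total length is at most

$$
c_{jk}\big(h_{jk}+\mathbb E\log^+(\ell''/a_j)\big).
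$$

Splitting on whether the visit is endless and using (17),

$$
\mathbb E\log^+(\ell''/a_j)\le\Pr(\ell'=\infty)\log(A/a_j)+\log(1+\ell)+C .
$$

The expected loss is therefore at most $I\Lambda_k(a)\Pr(\ell'=\infty)+C(1+\ell^{3/4})$, which proves (16). ∎

### C. Proof of Theorem IV.2

Among any $d$ consecutive new visits, one is to unit $k$. By Lemma D.2(1), the expected number of visits from time $\nu$ onward is at most $2d+1$. At most one of them is endless.

For the visit in progress at time $\nu$, (15) gives $y_u(\ell)\le Y_\nu$. Every later visit starts with $y_u(0)<0$. Summing (16) over the visits,

$$
\mathbb E[\text{total loss}]\le Y_\nu+I\Lambda_k(a)+Ca_k .
$$

In (14) the term $Y_\nu$ cancels, and the resulting bound is uniform in $\nu$ and in the history. If all affected units are equally informative, Case 2 does not occur and the factor $a_k$ can be dropped. ∎
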